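# PROX-REGULARITY OF ALL LINEAR IMAGES AND CONVEXITY OF SHADOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the compact connected sets all of whose linear images are prox-regular. If such a set affinely spans $\mathbb R^n$, it has this property exactly when it is prox-regular and all its projections onto proper subspaces are convex. In $\mathbb R^3$ we classify, without assuming connectedness, the compact prox-regular sets whose planar projections are prox-regular for a dense set of directions. Finally, consider any bounded subset of a Hilbert space of dimension at least three. We show that if the closures of its projections onto all hyperplanes are prox-regular with a common constant, then they are convex.

**Mathematics Subject Classification.** 49J52, 49J53, 52A30, 52A20.

## 1. INTRODUCTION

### 1.1. Context of the paper

Prox-regular sets, which are Federer's sets of positive reach [6], keep many local properties of convex sets but little of their stability. Their preservation under set operations has therefore been studied mainly through sufficient conditions [1, 2, 5, 6, 14, 15].

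Adly, Nacry and Thibault [2] examined orthogonal projections, which we call *shadows*. They constructed a prox-regular set with a closed shadow that is not uniformly prox-regular [2, Example 7.12]. They also gave a criterion for one prescribed shadow to be prox-regular [2, Theorem 7.14]. A compact convex set, on the other hand, has prox-regular shadows in every direction. This suggests the following question.

*Which nonconvex sets remain prox-regular under every linear mapping?*

A sphere does, for a trivial reason: its proper shadows are balls. More generally, call a compact set $S\subset\mathbb R^n$ *opaque* if every line meeting $\operatorname{conv}S$ meets $S$. Equivalently, all hyperplane shadows of $S$ are convex, and hence so are all its images under noninjective linear mappings. Injective linear mappings preserve prox-regularity, so every opaque prox-regular set is an example. We prove that there are no other compact connected examples, opacity being understood in the affine hull.

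To our knowledge the question has not been considered before. The nearest precedent is the theory of apparent contours of generic smooth surfaces in $\mathbb R^3$ [9, 10], where saddle points produce cusps and occlusions produce corners. That theory suggests the answer, but its smoothness and genericity are unavailable here.

Several other works have related subjects. Sets already known to have convex shadows are studied in [3], and the smoothness of shadows of convex bodies in [8]. Ghomi [7] characterizes convex surfaces through shadows in a different sense, namely the unlit parts of the surface.

### 1.2. Contributions of the paper

There are three main results.

* **All linear images (Theorem 6.3).** Let $S$ be compact and connected, with affine hull $\mathbb R^n$. All linear images of $S$ are prox-regular if and only if $S$ is prox-regular and opaque. It suffices to test $S$ itself and almost every shadow of each dimension. No uniformity of the constants is assumed.

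* **Classification in $\mathbb R^3$ (Theorem 5.9).** A compact prox-regular set has prox-regular planar shadows in a dense set of directions if and only if, up to finitely many isolated points, it is opaque, planar, or a union of disjoint segments on concurrent or parallel lines. Every other compact prox-regular set loses prox-regularity for an open set of directions.

* **A common constant (Theorem 7.2).** Let $S$ be any nonempty bounded subset of a Hilbert space $\mathcal H$, and fix $2\le k<\dim\mathcal H$. If the closures of its $k$-dimensional shadows are all $r$-prox-regular with the same $r$, then they are convex. The same holds for hyperplane shadows.

Thus the loss of prox-regularity found in [2] is the rule among compact connected sets. It occurs for each such set that is not opaque in its affine hull.

The first two results come from following common tangents in plane sections. Organizing the lines that miss a planar set by their bitangents is an idea from computational geometry [12]. The third result uses the classical method of characteristics and the Lasry–Lions regularization [11].

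### 1.3. Organization of the paper

Section 2 gives two applications, and Section 3 collects the preliminaries. Section 4 turns prox-regularity of shadows into a constraint on plane sections. Section 5 solves that constraint in $\mathbb R^3$, and Section 6 passes to higher dimensions. Section 7, which is independent of Sections 4–6, treats a common constant.

## 2. APPLICATIONS TO GENERALIZED EQUATIONS AND CONVEXITY

For a multimapping $M:\mathbb R^p\rightrightarrows\mathbb R^q$ and matrices $A,B$ with the same number of rows, consider the set of admissible right-hand sides
$$R(A,B):=\{z:\ z\in Ax+BM(x)\text{ has a solution }x\}.$$

**Proposition 2.1.** *Let $\operatorname{gph}M$ be compact and connected, with affine hull $\mathbb R^{p+q}$. If all the sets $R(A,B)$ are prox-regular, then $R(A,B)$ is convex whenever $\operatorname{rank}[A\ B]<p+q$. In particular, the domain and the range of $M$ are convex.*

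*Proof.* The sets $R(A,B)$ are exactly the linear images of $\operatorname{gph}M$. Apply Theorem 6.3. □

In infinite dimensions we obtain a characterization of convexity itself. We write $\Pi_V$ for the orthogonal projection onto a closed subspace $V$.

**Proposition 2.2.** *Let $S$ be a connected, weakly compact subset of a Hilbert space, contained in no finite-dimensional subspace. Then $S$ is convex if and only if all its finite-dimensional shadows are prox-regular.*

*Proof.* Only sufficiency needs proof. Given a finite-dimensional $V$, choose a finite-dimensional $W\supset V$ with $\dim\operatorname{aff}\Pi_WS>\dim V$. Theorem 6.3 applies to $\Pi_WS$ in its affine hull, on which $\Pi_V$ is not injective. Hence $\Pi_VS$ is convex.

If $z\notin S$, weak closedness gives a finite-dimensional $V$ with $\Pi_Vz\notin\Pi_VS$. Therefore $z\notin\operatorname{conv}S$. □

## 3. NOTATION AND PRELIMINARIES

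We write $d_S$ for the distance from $S$, $P_S$ for the metric projection, and $N(S;x)$ for the Clarke normal cone. For a unit vector $v$ we put $\pi_v:=\Pi_{v^\perp}$. A *flat* is an affine subspace, and a *plane* is a flat of dimension two.

A nonempty closed subset $S$ of a Hilbert space is *$r$-prox-regular* if
$$\langle u,y-x\rangle\le\frac{|u|}{2r}|y-x|^2\qquad\text{for all }x,y\in S,\ u\in N(S;x).\tag{3.1}$$
It is *prox-regular* if this holds for some $r>0$. The case $r=+\infty$ is convexity.

For an $r$-prox-regular set, Clarke and proximal normals coincide, and $P_S(x+\rho u)=x$ for each unit normal $u$ at $x$ and $0\le\rho<r$. On $\{d_S<r\}$ the mapping $P_S$ is single-valued and continuous, and $d_S^2/2$ has gradient $I-P_S$. See [5, 13].

For the rest of this section, $S\subset\mathbb R^n$ is compact and $r$-prox-regular. We use the following facts from [6, §4].

* The set $S$ is a neighborhood retract. It thus has finitely many components, each path-connected.
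* The set $\operatorname{nor}S:=\{(x,u):x\in S,\ u\in N(S;x),\ |u|=1\}$ is compact.
* For $0<\rho<r$, the level set $\Sigma:=\{d_S=\rho\}$ is a compact $C^1$ hypersurface with unit normal $\nu(y)=(y-P_Sy)/\rho$. The mapping $(P_S,\nu)$ is Lipschitz from $\Sigma$ onto $\operatorname{nor}S$.
* Images of $S$ under injective affine mappings are prox-regular.

We also need the midpoint estimate
$$d_S\Big(\frac{a+b}2\Big)\le\frac{|a-b|^2}{4r}\qquad(a,b\in S).\tag{3.2}$$
To check it, let $x$ be a nearest point of the midpoint, at distance $d\le|a-b|/2$. Adding (3.1) for $y=a$ and $y=b$ gives $2d^2\le\frac d{2r}(2d^2+|a-b|^2/2)\le \frac d{2r}|a-b|^2$.

A flat $P$ is *transversal* to $S$ if no $(x,u)\in\operatorname{nor}S$ satisfies $x\in P$ and $u\perp P$. In that case $S\cap P$ is empty or prox-regular [6, Theorem 4.10].

Transversal $j$-flats form an open set, by compactness of $\operatorname{nor}S$. They are also dense. Indeed, the other $j$-flats have the form $P_Sy+L$ with $y\in\Sigma$ and $L\subset\nu(y)^\perp$. They therefore depend in a Lipschitz way on $n-1+j(n-1-j)$ parameters, one fewer than the dimension of the space of $j$-flats.

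The next two lemmas are standard arguments of metric regularity.

**Lemma 3.1.** *Let $P$ be a flat, $x\in S$, $d:=d_P(x)$ and $\kappa>0$. There is $y\in S$ with $|y-x|\le d/\kappa$ and $d_P(y)\le d$ such that either $y\in P$, or some unit vector orthogonal to $P$ lies within $\kappa$ of $N(S;y)$.*

*Proof.* Let $y$ minimize $d_P+\kappa|\cdot-x|$ over $S$. Comparison with $x$ gives both bounds. If $y\notin P$, then $d_P$ is smooth near $y$, with a unit gradient orthogonal to $P$. The optimality condition $0\in\nabla d_P(y)+\kappa\mathbb B+N(S;y)$, where $\mathbb B$ is the closed unit ball, finishes the proof. □

**Lemma 3.2.** *Every transversal flat has a neighborhood $\mathcal N$, with constants $L,\eta>0$, such that the following hold for $P\in\mathcal N$.*

(a) *If $x\in S$ and $d_P(x)\le\eta$, then $d_{S\cap P}(x)\le Ld_P(x)$.*

(b) *If $S\cap P$ is partitioned into two nonempty compact sets, their distance is at least $\eta$.*

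*In particular, nonempty transversal sections depend on $P$ in a locally Lipschitz way for the Hausdorff distance.*

*Proof.* If (a) fails for all neighborhoods and constants, apply Lemma 3.1 with $\kappa=1/j$ along a sequence of counterexamples. In the limit we get a point of $S$ in the given flat with a unit normal orthogonal to that flat. This contradicts transversality.

For (b), let $a,b$ realize the distance $\gamma$ between the two parts. The open ball of radius $\gamma/2$ about their midpoint misses $S\cap P$. For small $\gamma$, however, (3.2) and (a) put a point of $S\cap P$ within $(L+1)\gamma^2/(4r)$ of that midpoint. So $\gamma$ is bounded below, and we decrease $\eta$ accordingly. □

## 4. GAPS IN PLANE SECTIONS

Here $S\subset\mathbb R^n$ is compact and prox-regular, and $n\ge3$.

**Definition 4.1.** A *gap* consists of a transversal plane $P$ and a partition $S\cap P=A\cup B$ into nonempty compact sets strictly separated by a line of $P$. Its *cone* $C$ is the convex cone generated by $B-A$.

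The cone $C$ is a ray or a closed sector of angle less than $\pi$. There is therefore a vector $\xi$ parallel to $P$ such that
$$\langle\xi,w\rangle\ge|w|\qquad(w\in C).\tag{4.1}$$

Choose an affine function $f$ that is negative on $A$ and positive on $B$. For $P'$ near $P$, the sign of $f$ defines a gap $A(P'),B(P')$, whose parts are Lipschitz in $P'$ by Lemma 3.2. Near $P$, this *continuation* does not depend on $f$.

We say that $S$ has **property (T)** if the cone of every gap is unchanged when the gap is continued to sufficiently close translates of its plane.

**Proposition 4.2.** *If $\pi_vS$ is prox-regular for a dense set of unit vectors $v$, then $S$ has property* (T).

*Proof.* Otherwise there is a segment $(P_s)_{0\le s\le1}$ of parallel planes along which a gap continues, with different cones at the two ends. We can take this segment inside an open neighborhood where Lemma 3.2 applies. For a unit vector $\xi$ parallel to these planes, put
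$$g(s):=\min_{B(P_s)}\langle\xi,\cdot\rangle-\max_{A(P_s)}\langle\xi,\cdot\rangle .$$
The condition $g(s)\ge0$ describes the dual cone of the gap, and $g(s)>0$ describes its nonempty interior. After exchanging the ends if necessary, we can thus choose $\xi$ with $g(0)>0>g(1)$.

These inequalities persist under a small simultaneous rotation of $\xi$ and the planes. We may therefore assume that $\pi_vS$ is prox-regular, where $v$ is a unit vector parallel to the planes and orthogonal to $\xi$.

For any small $\gamma>0$, choose $s$ with $g(s)=\gamma$, and let $a,b$ attain the two extrema. Then $\pi_vb-\pi_va=\gamma\xi$, and the midpoint $m$ of these two projections lies in $P_s$.

By (3.2) for $\pi_vS$, some $x\in S$ satisfies $|\pi_vx-m|=O(\gamma^2)$. Hence $d_{P_s}(x)=O(\gamma^2)$, and Lemma 3.2 gives $x'\in S\cap P_s$ with
$$\langle\xi,x'\rangle=\langle\xi,m\rangle+O(\gamma^2).$$
The constants do not depend on $s$. For small $\gamma$ this value lies strictly between the two extrema, which is impossible. □

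**Remark 4.3.** The proof needs only an $o(\gamma)$ midpoint estimate for the shadow. It therefore applies when the shadow is normally $\omega(\cdot)$-regular in the sense of [2, Definition 4.2], with $\omega$ nondecreasing and $\omega(t)=o(t)$. Indeed, the proof of (3.2) then gives the bound $\omega(|a-b|)$. The function $\omega$ may depend on $v$.

**Lemma 4.4.** *If $S$ has property* (T) *and $E$ is a transversal three-dimensional flat meeting $S$, then $S\cap E$ has property* (T) *in $E$.*

*Proof.* Let $(x,u)\in\operatorname{nor}S$ with $x\in E$. The component of $u$ parallel to $E$ is nonzero by transversality, and it is a normal to $S\cap E$ by (3.1). So a plane of $E$ that is transversal to $S\cap E$ in $E$ is transversal to $S$. Every gap of $S\cap E$ is thus a gap of $S$. □

## 5. THE THREE-DIMENSIONAL CASE

Until Theorem 5.9, $K\subset\mathbb R^3$ is compact, prox-regular and has property (T).

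### 5.1. Walls

A *bitangent* of a gap is a line of its plane that weakly separates $A$ from $B$ and meets both. There are two cases.

* If $C$ is a ray, then $A\cup B$ is collinear and its line is the only bitangent. We count that line twice and call the gap *flat*.
* Otherwise there are two bitangents, parallel to the extreme rays of $C$. They cross at a point $e$, and
$$A\subset e-C,\qquad B\subset e+C.\tag{5.1}$$

**Lemma 5.1.** *For every gap in a plane $P$ there are planes $W_1,W_2$, not parallel to $P$, such that the bitangents of its continuation are $P'\cap W_1$ and $P'\cap W_2$ for all $P'$ near $P$.*

*Proof.* Fix one bitangent. Choose affine coordinates in which $P=\{z=0\}$, this bitangent is the $x$-axis, and
$$A\subset\{x<0,\ y\le0\},\qquad B\subset\{x>0,\ y\ge0\}.$$
For the nearby plane $P'=\{z=c+px+qy\}$, put
$$\beta:=\min_{a\in A(P'),\,b\in B(P')}\frac{y_b-y_a}{x_b-x_a},\qquad
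\alpha:=\max_{A(P')}(y-\beta x)=\min_{B(P')}(y-\beta x).$$
The continued bitangent is $P'\cap\{y=\alpha+\beta x\}$. The functions $\alpha,\beta$ are Lipschitz on a small box of parameters $(c,p,q)$ and vanish at the origin. By (T), $\beta$ is independent of $c$.

Take parameters at which both functions are differentiable, and let $(x,y,z)$ be a contact point of the bitangent with $A(P')$ or $B(P')$. This point belongs to all the planes with parameters $(c-xs-yt,\ p+s,\ q+t)$. On these planes $\alpha+\beta x-y$ has a constant sign, and it vanishes at $s=t=0$. Its derivatives in $s$ and $t$ therefore vanish:
$$\alpha_p+x(\beta_p-\alpha_c)=0,\qquad \alpha_q+x\beta_q-(\alpha+\beta x)\alpha_c=0 .$$
Contact points exist with $x<0$ and with $x>0$. Consequently, almost everywhere,
$$\alpha_p=0,\qquad\alpha_c=\beta_p,\qquad\alpha_q=\alpha\alpha_c,\qquad\beta_q=\beta\alpha_c .$$

The first two equations and $\beta_c=0$ give
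$$\alpha=\alpha_0(q)+\lambda(q)c,\qquad\beta=\beta_0(q)+\lambda(q)p,$$
with Lipschitz coefficients. The last two then give $\lambda'=\lambda^2$, $\alpha_0'=\lambda\alpha_0$ and $\beta_0'=\lambda\beta_0$. Hence $\alpha_0=\beta_0=0$ and $\lambda(q)=\lambda_0/(1-\lambda_0q)$, where $\lambda_0=\lambda(0)$.

On $P'$, the equation $y=\lambda(q)(c+px)$ is equivalent to $y=\lambda_0z$. This is the required plane. The other bitangent is treated in the same way. □

We call $W_1,W_2$ the *walls* of the gap. **There are only countably many walls.** Indeed, every gap is defined by an affine function $f$ with rational coefficients. For fixed $f$, the planes in which $f$ defines a gap form an open set, and the walls are locally constant on it.

Given a unit vector $u$, write $P_c:=\{\langle u,\cdot\rangle=c\}$.

**Lemma 5.2.** *Suppose that $P_c$ is transversal for all $c$ in an open interval $J$. Then the gaps of these planes form finitely many continuous families $(A_c,B_c)_{c\in J}$. The cone and the walls are constant along each family.*

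*Proof.* A gap continues uniquely over a maximal open subinterval, with constant cone and walls. Suppose that an endpoint $c^*$ of this subinterval lies in $J$. By (4.1) and Lemma 3.2(b),
$$\min_{B_c}\langle\xi,\cdot\rangle-\max_{A_c}\langle\xi,\cdot\rangle\ge\eta$$
for $c$ near $c^*$. A subsequential Hausdorff limit of $(A_c,B_c)$ is therefore a gap of $P_{c^*}$. Its continuation extends the family, a contradiction.

There are finitely many families because a transversal section has finitely many components. □

### 5.2. Pinches

**Definition 5.3.** A *pinch in direction $u$* is a family as in Lemma 5.2, over an interval $]c_0,c_0+\varepsilon[$, such that $\liminf_{c\downarrow c_0}\operatorname{dist}(A_c,B_c)=0$. The pinch is *flat* if its gaps are flat.

Given a pinch, choose $c_j\downarrow c_0$ and nearest pairs $(a_j,b_j)\in A_{c_j}\times B_{c_j}$ converging to a common point $x$. We call $x\in K\cap P_{c_0}$ a *tip* of the pinch.

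**Lemma 5.4.**

(a) *At a tip $x$, one of $\pm u$ belongs to the boundary in $\mathbb R^3$ of $N(K;x)$.*

(b) *Fix $o\in\mathbb R^3$. For almost every $u$, no pinch in direction $u$ has $o\in P_{c_0}$.*

(c) *For almost every $u$, all pinches in direction $u$ are flat.*

*Proof.* (a) Put $\gamma_j:=|a_j-b_j|$ and $m_j:=(a_j+b_j)/2$. The section $K\cap P_{c_j}$ has distance $\gamma_j/2$ from $m_j$, whereas $K$ has a point within $O(\gamma_j^2)$ of $m_j$. Apply Lemma 3.1 to that point with $\kappa=\gamma_j^{1/2}$. Its first alternative is impossible for large $j$. Along a subsequence we thus obtain
$$y_j\in K,\qquad|y_j-m_j|=O(\gamma_j^{3/2}),\qquad n_j\in N(K;y_j),\qquad n_j\to w\in\{u,-u\}.$$
In particular $w\in N(K;x)$.

Suppose that $w$ is an interior point of this cone. By (3.1) there is $\mu>0$ such that
$$\langle w,y-x\rangle\le-\mu|y-x|\qquad\text{for }y\in K\text{ near }x.$$
Taking $y=a_j$ and $y=b_j$ shows that $w=-u$ and $c_j-c_0\ge\mu\gamma_j/2$. Hence $y_j\ne x$ for large $j$. But then $\langle n_j,x-y_j\rangle\ge(\mu-o(1))|x-y_j|$, which contradicts (3.1) at $y_j$.

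(b) The boundary of a convex cone meets the sphere in a null set. So (a) disposes of the pinches with tip $o$.

For the remaining pinches, use $\Sigma$ and $\nu$ from Section 3, and put $h(y):=\langle\nu(y),y-o\rangle$. By (a), one of $\pm u$ lies in $\nu(Z)$, where
$$Z:=\{y\in\Sigma:\ h(y)=\rho,\ P_Ky\ne o\}.$$
At almost every $y\in Z$, the mapping $\nu$ is differentiable and $dh=0$. For every tangent vector $\tau$ we then have
$$0=dh(\tau)=\langle d\nu(\tau),P_Ky-o\rangle .$$
The range of $d\nu$ is thus orthogonal to both $\nu(y)$ and $P_Ky-o$. These two vectors are nonzero and mutually orthogonal, so $d\nu$ has rank at most one. By the area formula, $\nu(Z)$ is null.

(c) The walls of a nonflat pinch meet in a line $\Lambda$ that is not orthogonal to $u$. Let $e_j$ be the point of $\Lambda\cap P_{c_j}$. By (4.1) and (5.1),
$$|a_j-e_j|+|b_j-e_j|\le\langle\xi,b_j-a_j\rangle\to0 .$$
So the tip lies on $\Lambda$. It has a normal that is not orthogonal to $\Lambda$, and (3.1) shows that it is isolated on at least one side in $K\cap\Lambda$.

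Each line has only countably many such points, and there are countably many possible lines $\Lambda$. Apply (b) to each of these points. □

Call $u$ *generic* if all pinches in direction $u$ are flat and only finitely many planes orthogonal to $u$ fail to be transversal. The area formula shows that $\nu^{-1}(\pm u)$ is finite for almost every $u$. Hence almost every $u$ is generic.

**Proposition 5.5.** *If the directions admitting a pinch do not form a null set, then all nonisolated points of $K$ lie in one plane.*

*Proof.* By Lemma 5.4(c) and countability, there are a plane $W$ and a nonnull set $U$ of directions, each admitting a flat pinch with wall $W$. For such a pinch,
$$K\cap\{c_0<\langle u,\cdot\rangle<c_0+\varepsilon\}\subset W.\tag{5.2}$$
Write $m_c:=W\cap P_c$.

Suppose that $K\setminus W$ contains a nonisolated point of $K$. Then it contains a path $Z$ joining two distinct points $z,z'$. We can choose $u\in U$ so that

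1. the line $m_{c_0}$ is skew to the line $zz'$;
2. almost every unit vector orthogonal to $m_{c_0}$ is generic.

For the first condition, note that $zz'$ meets $W$ in at most one point $o$. It suffices to exclude the directions $u\perp z-z'$ and the null set of Lemma 5.4(b). The second condition excludes another null set, by Fubini's theorem in spherical coordinates whose poles are the normals to $W$.

By condition 1, a nonempty open set of planes through $m_{c_0}$ strictly separate $z$ from $z'$. Choose such a plane, different from $W$, whose two unit normals $\pm u'$ are generic. Let $P'_c$ be the parallel plane through $m_c$. Choose the sign of $u'$ so that the level of $P'_c$ increases with $c$. For $c>c_0$ close to $c_0$, the plane $P'_c$ is transversal and meets $Z$.

By (5.2), the section $K\cap P'_c$ consists of $A_c\cup B_c\subset m_c$ and a compact set disjoint from $m_c$. Take a point of $m_c$ between $A_c$ and $B_c$. A line of $P'_c$ through this point, at a sufficiently small nonzero angle to $m_c$, misses $K$. It defines a gap whose parts contain $A_c$ and $B_c$ respectively. This gap is not flat, because the section also contains a point of $Z$, which is outside $W$.

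By Lemma 5.2, infinitely many of the gaps obtained for $c=c_j$ belong to one family. That family is a nonflat pinch in the generic direction $u'$, a contradiction. □

**Lemma 5.6.** *If the directions admitting a pinch form a null set, then for almost every $v$ all components of $\pi_vK$ are convex.*

*Proof.* For almost every $v$, almost every $u\perp v$ is generic and admits no pinch. Fix such a $v$ and put $X:=\pi_vK$. The components of $X$ are path-connected, since $X$ is a finite union of path-connected compact sets.

Suppose that a component is not convex. It then contains an arc from $p$ to $q$ such that some $y\in[p,q]$ lies outside $X$. Let $m$ be the line $pq$. Some subarc has its endpoints on $m$, on opposite sides of $y$, and otherwise misses $m$. Together with its chord, this subarc bounds a Jordan domain $D$ on one side of $m$. The set $O:=D\setminus X$ is bounded and open, and its boundary lies in $X\cup m$. It is nonempty because it contains points near $y$.

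For an open arc of unit vectors $u\perp v$, the minimum $c_0$ of $\langle u,\cdot\rangle$ over $\operatorname{cl}O$ is not attained on $m$. For all but countably many of these vectors, the minimizer is unique. Choose such a $u$ that is generic and admits no pinch.

Let $y_j\in O$ tend to the minimizer, and put $c_j:=\langle u,y_j\rangle>c_0$. For large $j$, the component of $O\cap P_{c_j}$ containing $y_j$ is an interval with both endpoints in $X$. Its length tends to zero, by uniqueness of the minimizer. Thus the line $y_j+\mathbb Rv$ defines a gap $(A_j,B_j)$ of $P_{c_j}$ with
$$0<\min_{B_j}\langle\xi,\cdot\rangle-\max_{A_j}\langle\xi,\cdot\rangle\to0,$$
where $\xi$ is a fixed unit vector orthogonal to $u$ and $v$.

Infinitely many of these gaps belong to one family. A positive multiple of $\xi$ satisfies (4.1) for the constant cone of that family. Along this subsequence we therefore get $\operatorname{dist}(A_j,B_j)\to0$. The family is a pinch, a contradiction. □

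### 5.3. The classification

**Definition 5.7.** A subset of $\mathbb R^3$ is *elementary* if it is the disjoint union of a finite set $F$ and a compact set $K'$, either of which may be empty, where $K'$ is

(i) opaque, or

(ii) contained in a plane, or

(iii) a finite union of disjoint segments whose lines all pass through one point or are all parallel.

**Lemma 5.8.** *If all components of $\pi_vK$ are convex for almost every $v$, then $K$ is elementary.*

*Proof.* Call these directions *good*. Start with the convex hulls of the components of $K$. Whenever two of the sets meet, replace them by the convex hull of their union. We end with finitely many disjoint compact convex *pieces* $Q_i=\operatorname{conv}(K\cap Q_i)$. In every good direction, their union has the same shadow as $K$.

Let $F$ be the union of the one-point pieces, and put $K':=K\setminus F$. Call a piece *thick* if its dimension is at least two, and let $Y$ be the union of the thick pieces.

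Discard from the good directions those parallel to a two-dimensional piece. For good $v$, a component of $\pi_vK$ that meets $\pi_vY$ is then a convex set with interior. The shadows of the segments and points are nowhere dense in it. Therefore
$$\text{every component of }\pi_vK\text{ that meets }\pi_vY\text{ is contained in }\pi_vY.\tag{5.3}$$

*Step 1: if $Y$ is not planar, it is a single piece.* Let $U$ be the set of unit vectors that expose a face of $\operatorname{conv}Y$ of dimension at most one. Its complement in the sphere is countable, so $U$ is connected and dense.

Suppose that the supporting plane with normal $u\in U$ meets two thick pieces, at $x\in Q_i$ and $y\in Q_j$. We claim that $Q_i\cup Q_j$ is planar. Neither piece lies in the supporting plane, so $\langle u,\cdot\rangle$ takes both signs on $Q_j-Q_i$. If the claim fails, the convex cone generated by $Q_j-Q_i$ has nonempty interior. That interior contains a unit vector $v\perp u$ that is not parallel to $y-x$.

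For good $v'$ near $v$, the shadows of $Q_i$ and $Q_j$ meet. Then (5.3) gives $\pi_{v'}[x,y]\subset\pi_{v'}Y$, and in the limit $\pi_v[x,y]\subset\pi_vY$. But a line of direction $v$ through a point of $[x,y]$ meets $\operatorname{conv}Y$ only at that point. Thus $[x,y]\subset Y$. This is impossible because the pieces are disjoint and compact, and the claim follows.

For each thick piece, let $U_i$ be the set of $u\in U$ whose supporting plane meets $Q_i$. These sets form a finite, relatively closed cover of $U$. By connectedness and the claim, either only one $U_i$ is nonempty, or all pieces with $U_i\neq\emptyset$ lie in one plane. Since $U$ is dense, these pieces have convex hull $\operatorname{conv}Y$. Hence $Y$ is a single piece.

*Step 2: if $Y\ne\emptyset$ and a piece $\sigma$ is a segment, then $Y\cup\sigma$ is planar.* Otherwise, using Step 1, choose distinct points $p,q\in\sigma$ that are strictly separated from $Y$ by one plane. If $Y$ is planar, choose them outside its plane.

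Let $\Gamma_p$ be the set of unit vectors pointing from $p$ to $Y$, and define $\Gamma_q$ likewise. Each of these sets is the closure of its interior in the sphere. By (5.3) and the separation, every good $v\in\Gamma_p$ belongs to $\Gamma_q$, and conversely. So $\Gamma_p=\Gamma_q$.

Thus $Y-p$ and $Y-q$ have the same dual cone. This cone is pointed and has interior, so its boundary spans $\mathbb R^3$. Each boundary vector $w$ satisfies
$$\langle w,p\rangle=\min_Y\langle w,\cdot\rangle=\langle w,q\rangle .$$
This gives $p=q$, a contradiction.

*Step 3: conclusion.* If $Y$ is nonempty and planar, Step 2 gives (ii).

If $Y$ is not planar, Steps 1 and 2 give $Y=\operatorname{conv}K'$. For good $v$ we have $\pi_vY\subset\pi_vK'\cup\pi_vF$, and hence $\pi_vY=\pi_vK'$. This extends to all $v$ by continuity, giving (i).

If $Y=\emptyset$, the pieces are points and segments, and they are the components of $K$. Two skew segments would have crossing shadows for an open set of directions, producing a nonconvex component. So the lines of the segments are pairwise coplanar. Such lines are all coplanar, all concurrent or all parallel, giving (ii) or (iii). □

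**Theorem 5.9.** *For a compact prox-regular set $K\subset\mathbb R^3$, the following are equivalent.*

(a) *The shadow $\pi_vK$ is prox-regular for a dense set of directions $v$.*

(b) *The set $K$ has property* (T).

(c) *The set $K$ is elementary.*

(d) *The shadow $\pi_vK$ is prox-regular for all $v$ outside finitely many great circles.*

*Proof.* Proposition 4.2 gives (a)⇒(b). Proposition 5.5 and Lemmas 5.6 and 5.8 give (b)⇒(c).

Assume (c). In case (i), all shadows of $K'$ are convex. In the other cases, take $v$ outside finitely many great circles. Then $\pi_vK'$ is an injective affine image of $K'$ in case (ii), and a finite union of disjoint segments in case (iii). Adding finitely many points to a compact prox-regular set preserves prox-regularity, so (d) holds. Finally, (d)⇒(a) is clear. □

**Corollary 5.10.** *Let $K\subset\mathbb R^3$ be compact, prox-regular and nonplanar, with property* (T). *If every plane meeting $\operatorname{conv}K$ meets $K$, then $K$ is opaque.*

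*Proof.* Write $K=K'\cup F$ as in Definition 5.7. An isolated point of $K$ cannot be an extreme point of $\operatorname{conv}K$, since a plane would strictly separate it from the rest of $K$. Hence $\operatorname{conv}K'=\operatorname{conv}K$. This settles case (i) and excludes case (ii).

In case (iii) there are at least two lines. Select one of them, taking the line of the segment that contains the common point if there is such a segment. A plane through the selected line that contains none of the others misses all segments on the other lines. Translate it slightly towards one of those segments, avoiding $F$. It now misses $K$ and has points of $K$ on both sides, a contradiction. □

## 6. LINEAR IMAGES IN ARBITRARY DIMENSION

We first show why compactness, connectedness and the affine hull enter the statements.

**Example 6.1.** None of the following subsets of $\mathbb R^3$ is opaque in $\mathbb R^3$, although all their linear images are prox-regular.

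(a) The union of three parallel, noncoplanar segments. This set is disconnected.

(b) A circle. Its affine hull is a plane, and the constants of prox-regularity of its elliptic shadows tend to zero.

(c) The unbounded cylinder $\{x^2+y^2=1\}\times\mathbb R$. Its planar shadows are strips or a unit circle, so they are even all $1$-prox-regular.

**Theorem 6.2.** *Let $n\ge3$, and let $S\subset\mathbb R^n$ be compact and prox-regular. Suppose that $\pi_vS$ is prox-regular for a dense set of directions $v$, and that either*

(a) *$S$ is the closure of its interior, or*

(b) *$\operatorname{aff}S=\mathbb R^n$ and all $(n-2)$-dimensional shadows of $S$ are convex.*

*Then $S$ is opaque.*

*Proof.* By Proposition 4.2 and Lemma 4.4, every nonempty section $K=S\cap E$ by a transversal three-dimensional flat has property (T). Suppose that $S$ is not opaque.

(a) Some hyperplane shadow is nonconvex. So a line $\ell$ missing $S$ crosses a segment $[a,b]$ with $a,b\in S$. After a small perturbation we may assume $a,b\in\operatorname{int}S$. After a small rigid motion of this configuration, we may also assume that it lies in a transversal $E$.

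The points $a,b$ are interior to $K$ in $E$. Theorem 5.9 therefore puts $K$ in case (i), with $a,b\in K'$. Thus $\ell$ meets $K'$, a contradiction.

(b) Put $Q:=\operatorname{conv}S$. Some line $\ell$ missing $S$ meets $\operatorname{int}Q$. After a small motion we may assume that $\ell$ lies in a transversal $E$.

By hypothesis, every plane meeting $Q$ meets $S$. Hence every plane of $E$ meeting $Q\cap E$ meets $K$. By separation, $\operatorname{conv}K=Q\cap E$, and this set is three-dimensional. Corollary 5.10 shows that $K$ is opaque in $E$. Again $\ell$ meets $K$, a contradiction. □

We can now answer the question of the introduction.

**Theorem 6.3.** *Let $S\subset\mathbb R^n$ be compact and connected, with $\operatorname{aff}S=\mathbb R^n$. The following are equivalent.*

(a) *Every linear image of $S$ is prox-regular.*

(b) *The set $S$ is prox-regular and, for each $2\le k\le n-1$, almost every $k$-dimensional shadow of $S$ is prox-regular.*

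(c) *The set $S$ is prox-regular and opaque.*

(d) *The set $S$ is prox-regular, and its image under every noninjective linear mapping is convex.*

*Proof.* Clearly (a)⇒(b). Every noninjective linear mapping factors through some $\pi_v$, so (c)⇒(d). Injective linear mappings preserve prox-regularity, so (d)⇒(a).

Assume (b). We prove by induction on $k\le n-1$ that all $k$-dimensional shadows are convex. For $k=1$ this follows from connectedness.

Let $k\ge2$, and assume the assertion for $k-1$. Apply Fubini's theorem to the invariant measure on pairs of subspaces $V\subset W$ of dimensions $k$ and $k+1$. For almost every $W$, the set $\Pi_WS$ is prox-regular, and so is almost every hyperplane shadow of it in $W$. This set affinely spans $W$, and its $(k-1)$-dimensional shadows are convex. By Theorem 6.2(b), it is opaque in $W$.

Hence $\Pi_VS$ is convex for a dense set of $k$-dimensional subspaces $V$. Shadows depend continuously on $V$ in the Hausdorff distance, so all of them are convex. The case $k=n-1$ is (c). □

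## 7. SHADOWS WITH A COMMON CONSTANT OF PROX-REGULARITY

With a common constant, one dimension of shadows suffices, and the set itself needs no regularity or connectedness.

A function $\varphi$ is *locally semiconcave* if $\varphi-\kappa|\cdot|^2/2$ is concave near each point, for some $\kappa$ depending on the point. In finite dimensions its superdifferential $\partial^+\varphi$ has closed graph. At each point, $\partial^+\varphi$ is the convex hull of the limits of nearby gradients [4, §3.3].

The following lemma is a form of the method of characteristics.

**Lemma 7.1.** *Let $\varphi$ be locally semiconcave on an open set $\Omega\subset\mathbb R^m$. Let $h:\mathbb R^m\to\mathbb R$ be smooth and vanish on $\partial^+\varphi(y)$ for every $y\in\Omega$. If $\zeta\in\partial^+\varphi(y_0)$, then*
$$\zeta\in\partial^+\varphi\big(y_0+s\nabla h(\zeta)\big)$$
*throughout the maximal interval about $s=0$ on which this point stays in $\Omega$.*

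*Proof.* Since the graph of $\partial^+\varphi$ is closed, it suffices to treat small $|s|$. Following [11], take a small closed ball $B$ about $y_0$ and a small $\lambda>0$, and put
$$\varphi^\lambda(w):=\max_{y\in B}\Big(\varphi(y)-\frac{|y-w|^2}{2\lambda}\Big).$$
The function being maximized is strongly concave. Its maximizer $y(w)$ is therefore unique and Lipschitz in $w$. It equals $y_0$ at $w_0:=y_0-\lambda\zeta$. Near $w_0$, the function $\varphi^\lambda$ has the Lipschitz gradient
$$G(w)=\frac{y(w)-w}{\lambda}\in\partial^+\varphi(y(w)).$$
Thus $h(G)=0$. Differentiating, and using the symmetry of $DG$, gives $DG\,\nabla h(G)=0$ almost everywhere.

The Lipschitz vector field $\nabla h(G)$ has a bi-Lipschitz local flow. By Fubini's theorem, $G$ is constant along almost every trajectory. By continuity it is constant along all of them. The trajectory through $w_0$ is therefore $w_0+s\nabla h(\zeta)$, and along it $y(w)=y_0+s\nabla h(\zeta)$. □

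**Theorem 7.2.** *Let $S$ be a nonempty bounded subset of a Hilbert space $\mathcal H$ with $\dim\mathcal H\ge3$, and let $r>0$. Let $\mathcal V$ be either the family of all closed linear hyperplanes, or the family of all subspaces of one finite dimension $k$ with $2\le k<\dim\mathcal H$. If $\operatorname{cl}\Pi_VS$ is $r$-prox-regular for every $V\in\mathcal V$, then all these sets are convex.*

*Proof.* The second case follows from the first, applied to the $(k+1)$-dimensional shadows of $S$. So consider hyperplanes. Fix a unit vector $v$, and put $X:=\operatorname{cl}\pi_vS\subset v^\perp$.

*Step 1.* We show that for every $x\in X$ and every unit normal $u\in N(X;x)$, taken in $v^\perp$,
$$X\cap\{0<\langle u,\cdot-x\rangle<r\}=\emptyset.\tag{7.1}$$
Fix $0<\rho<r$ and a unit vector $e$ orthogonal to $u$ and $v$. Identify $\operatorname{span}(u,e)$ with $\mathbb R^2$. For $a,b$ in this space put
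$$\varphi(a,b):=\inf_{t\in\mathbb R,\ z\in S}\tfrac12\,|x+\rho u+a+t(v+b)-z|^2 .$$
This is half the squared distance from $S$ to a line. Since $S$ is bounded, we may locally restrict $t$ to a bounded interval. Hence $\varphi$ is locally semiconcave on $\mathbb R^4$.

Each function under the infimum has a gradient of the form $(p,tp)$. Passing to the limit along a minimizing sequence gives a supergradient of this form at every point. Therefore all gradients of $\varphi$, and all their limits, are zeros of
$$h(p,q):=p_1q_2-p_2q_1 .$$

On $\Omega:=\{\varphi<r^2/2\}$, the function $\varphi$ is differentiable in $a$, because the closed shadow along $v+b$ is $r$-prox-regular. All supergradients at a point of $\Omega$ thus have the same first component $p$. Since $h$ is linear in $q$, it vanishes on the whole superdifferential.

At the origin we have $\varphi=\rho^2/2$, and there is a supergradient $\zeta=(\rho u,t_0\rho u)$. Moreover,
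$$\nabla h(\zeta)=\rho(-t_0e,e)\perp\zeta .$$
By Lemma 7.1, $\zeta$ remains a supergradient along $s\mapsto s(-t_0e,e)$ for as long as this line stays in $\Omega$. So $\varphi$ is constant there, and the line never leaves $\Omega$. Consequently all the points
$$x+\rho u+tv+s(t-t_0)e\qquad(s,t\in\mathbb R)$$
have distance at least $\rho$ from $S$.

These points are dense in $x+\rho u+\operatorname{span}(v,e)$. As $e$ is arbitrary, the whole hyperplane $x+\rho u+u^\perp$ has distance at least $\rho$ from $S$. This proves (7.1).

*Step 2.* Two points of $X$ at distance less than $2r$ are joined in $X$ by the metric projection of their segment. Distinct components of $X$ are therefore at distance at least $2r$.

Let $Y$ be a component. By (7.1) and connectedness, $\langle u,y-x\rangle\le0$ for all $x,y\in Y$ and $u\in N(Y;x)$. Hence $Y$ is convex.

Suppose that $z\in X\setminus Y$. The function
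$$u\mapsto\langle u,z\rangle-\max_Y\langle u,\cdot\rangle$$
is continuous on the unit sphere of $v^\perp$, which is connected. The maximum is attained because $Y$ is weakly compact. This function takes a negative value and the value $d_Y(z)\ge2r$, so it equals $r/2$ at some $u$. That vector $u$ is a normal to $X$ at a maximizer $x\in Y$, and $\langle u,z-x\rangle=r/2$ contradicts (7.1). Therefore $X=Y$. □

## 8. CONCLUDING REMARKS

For a compact connected set, prox-regularity survives all linear mappings only in the two evident ways. Either the mapping is injective on the affine hull, or the image is convex. Sufficient conditions for the prox-regularity of a nonconvex image, such as those of [2, Section 7], must therefore restrict the mapping.

Theorem 6.3 uses shadows of every intermediate dimension. For prox-regular sets, hyperplane shadows alone suffice in $\mathbb R^3$, for sets that are the closure of their interior, and under a common constant. We have not decided whether they suffice for every compact connected prox-regular set that affinely spans $\mathbb R^n$ when $n\ge4$. A dense set of directions cannot be enough there, since almost every hyperplane shadow of a smooth embedded closed curve is again a smooth embedded curve.
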